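# Existence and Selection of Fixed Mini-Batch Gradient Descent Estimators for Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed mini-batch gradient descent (FMGD) divides a sample of size $N$ into $M$ mini-batches of size $n$ and visits them in the same order in every epoch. With a constant learning rate, its limit is understood for quadratic and strongly convex losses. For smooth nonconvex losses, we determine when a limit exists, how many limits there are, and where they lie. Our main tool is a finite-sample inequality that transfers properties of stochastic gradient descent on fresh data to all FMGD limits at once. Two sharp thresholds follow. When $n$ is fixed and $M\to\infty$, existence is decided by the sign of a Lyapunov exponent. A positive exponent leaves no FMGD estimator. A negative exponent makes the algorithm converge linearly to a periodic orbit, and a two-point condition then makes the estimator unique. When $n\to\infty$ and $n^{-1}\log N\to\tau$, the local minimizers that carry an FMGD estimator are the roots of a minimum spanning forest in which each root costs $\tau$. The results assume a fixed dimension, a bounded invariant parameter region, and updates with a bounded density.

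## 1. INTRODUCTION

A dataset that does not fit in memory is cheapest to read in a fixed order. This leads to fixed mini-batch gradient descent (FMGD), also called the single-shuffle or incremental gradient method. The $N$ observations are divided once into $M$ mini-batches of size $n$. Let $\mathcal L_n^{(m)}$ be the average loss on the $m$-th mini-batch and $\alpha>0$ the learning rate. One update and one epoch are the maps
$$F_m(\theta)=\theta-\alpha\nabla\mathcal L_n^{(m)}(\theta),\qquad \Phi=F_M\circ\cdots\circ F_1 .$$
After $t$ epochs the algorithm returns $\widehat\theta^{(t,M)}=\Phi^t(\widehat\theta^{(0)})$.

Qi, Wang and Wang (2023) proposed to study the limit of this iteration as a statistical estimator. For linear regression $\Phi$ is affine, and they established existence, linear convergence and asymptotic normality. They also bounded the numerical error when every mini-batch loss is strongly convex. However, their motivating applications and their final experiment are nonconvex. In that case it is not clear whether the estimator exists, whether it is unique, or which local minimizer it estimates.

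Related work falls into two groups. The first concerns methods that reuse data in epochs. Limit cycles and exact dynamics are available for least squares (Luo, 1991; De Sa et al., 2026). For nonconvex losses, there are bounds on averaged gradient norms (Mishchenko et al., 2020; Koloskova et al., 2024) and convergence results for diminishing learning rates (Li et al., 2023). These do not describe the limit at a constant learning rate.

The second group assumes a fresh mini-batch at every step, so that the iterates form a Markov chain. Its stationary law was studied by Dieuleveut et al. (2020) and Yu et al. (2021). Transitions between minima are the subject of Freidlin–Wentzell theory (Kifer, 1990; Freidlin and Wentzell, 2012; Azizian et al., 2024). Contraction of random maps was studied by Le Jan (1987), Barrientos and Malicet (2024), and Dherin et al. (2025).

The second group of results does not apply directly to FMGD. A limit of FMGD depends on every mini-batch, including the one about to be used, so the Markov property is lost. A covering argument does not repair this, because the Lipschitz constant of $\Phi$ can grow exponentially in $M$.

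We instead count fixed points of $\Phi$, in the spirit of the Kac–Rice formula (Azaïs and Wschebor, 2009) and its use for M-estimators (Skovgaard, 1990). The Jacobian weight in that formula can be exponentially large. At a fixed point that does not repel the algorithm, however, it is at most $2^p$, where $p$ is the dimension. This gives a comparison with the Markov chain whose constant does not depend on $M$.

This article makes three contributions. The first is that comparison (Theorem 1). The second is a sharp existence threshold, with the exact convergence rate and the limiting distribution (Theorem 2). The third is a description of all FMGD estimators for large mini-batches, uniformly in $M$, and a variational formula for the local minimizers they select (Theorems 3 and 4). To our knowledge these results are new.

Section 2 sets up the problem and gives the comparison. Section 3 presents the two thresholds, Section 4 solves an example, and Section 5 concludes. All proofs are in the Appendix.

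## 2. FIXED MINI-BATCH GRADIENT DESCENT WITH A NONCONVEX LOSS

### *2.1. The Setup*

Let $Z_1,\dots,Z_N$ be independent and identically distributed random vectors, with $N=nM$. Let $\ell(z;\theta)$ be a loss with $\theta\in\mathbb R^p$, and put $\mathcal L(\theta)=\mathbb E\ell(Z_1;\theta)$. The following condition is assumed throughout.

**(C1)** There is a compact convex set $\Theta$ that is mapped into its interior by $\theta\mapsto\theta-\alpha\nabla\ell(z;\theta)$, for every $z$ in the support of $Z_1$. The loss is three times continuously differentiable in $\theta$. Its derivatives of orders one to three are bounded on $\Theta$, uniformly in such $z$.

Write $F_{a:b}=F_b\circ\cdots\circ F_{a+1}$, and let $\Lambda\ge1$ bound the norm of the Jacobian $DF_m$. Let $B(x,\delta)$ be the closed ball in $\Theta$ with center $x$ and radius $\delta$.

A *solution* is a fixed point $\vartheta\in\Theta$ of $\Phi$. Its values within an epoch are $\vartheta_m=F_{0:m}(\vartheta)$. Let $\rho(\vartheta)$ be the spectral radius of $D\Phi(\vartheta)$. We define the set of *FMGD estimators* as
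$$\mathcal E=\{\vartheta\in\Theta:\ \Phi(\vartheta)=\vartheta,\ \rho(\vartheta)\le1\}.$$
The other solutions are repelling. They can be ignored for the same reason that gradient descent avoids saddle points (Lee et al., 2016).

**Proposition 1.** *Suppose $\Pr\{\det DF_1(x)=0\}=0$ for every $x\in\Theta$. Then, almost surely, the initial values from which $\widehat\theta^{(t,M)}$ converges to a point outside $\mathcal E$ form a Lebesgue null set.*

The proof is in Appendix A.1.

### *2.2. The Streaming Chain*

Extend $F_1,\dots,F_M$ to an infinite independent sequence by drawing fresh mini-batches. We call $\theta_k=F_{0:k}(\theta_0)$ the *streaming chain* and denote its transition kernel by $P$. It agrees with FMGD during the first epoch. We use the following conditions.

**(C2)** For some integer $r\ge1$ and some $b<\infty$, the law $P^r(x,\cdot)$ has a Lebesgue density bounded by $b$, for every $x\in\Theta$.

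**(C3)** There is a probability law $\pi$ with $\sup_{x\in\Theta}\|P^k(x,\cdot)-\pi\|_{\rm TV}\to0$ as $k\to\infty$.

**(C4)** For all $x,y\in\Theta$ and $\delta>0$, there is a $k$ with $\Pr\{\|F_{0:k}(x)-F_{0:k}(y)\|<\delta\}>0$.

None of these requires convexity. The next proposition gives a way to verify them.

**Proposition 2.** *Suppose that $Z_1$ has a smooth, compactly supported density and that $\ell$ is real analytic in $(z,\theta)$ on the whole space. Suppose also that $z\mapsto u^\top\nabla\ell(z;\theta)$ is nonconstant for all $u\ne0$ and $\theta\in\Theta$. Then (C2) holds with $r=1$ for all large $n$. If, in addition, $\sup_\Theta\|I_p-\alpha\nabla^2\ell(z_0;\cdot)\|<1$ for one point $z_0$ of the support, then (C3) and (C4) hold for those $n$.*

The proof is in Appendix A.2. As an example, take the robust regression loss $\log\{1+(y-x^\top\theta)^2\}+\gamma\|\theta\|^2/2$ with $0<\alpha\gamma<1$, and let $\Theta$ be a large ball. If the data have a smooth density whose compact support contains a point with $x=0$, then all four conditions hold for large $n$.

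### *2.3. Comparing FMGD with the Streaming Chain*

Let $\mathcal D_m$ denote the data in mini-batches $m+1,\dots,m+M-r$, with indices taken modulo $M$.

**Theorem 1 (Transfer Inequality).** *Assume (C1), (C2) and $M>r$. For every $0\le m\le M$ and every Borel set $\mathcal A$,*
$$\mathbb E\,\#\{\vartheta\in\mathcal E:(\vartheta_m,\mathcal D_m)\in\mathcal A\}\ \le\ 2^p\,b\int_\Theta\Pr\{(x,\mathcal D_0)\in\mathcal A\}\,dx .\tag{2.1}$$

The proof is in Appendix A.3. On the left of (2.1), the point $\vartheta_m$ depends on the whole sample. On the right, $x$ is independent of the data.

Thus, suppose a property of $M-r$ streaming steps from a uniform starting point fails with probability $\delta$. Then it holds along every FMGD estimator simultaneously, except with probability $2^pb\operatorname{vol}(\Theta)\delta$. The number of epochs and the choice of initial value play no role. In particular, $\mathbb E|\mathcal E|$ is bounded uniformly in $M$.

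## 3. THEORETICAL PROPERTIES

### *3.1. The Existence Threshold*

We first fix $n$ and $\alpha$ and let $M\to\infty$. Assume (C3) and start the streaming chain from $\pi$. By Kingman's theorem, the top Lyapunov exponent
$$\lambda=\lim_{k\to\infty}k^{-1}\log\|DF_{0:k}(\theta_0)\|\in[-\infty,\infty)$$
exists and is almost surely constant.

**Theorem 2 (Existence and Numerical Convergence).** *Assume (C1)–(C3), fix $\widehat\theta^{(0)}\in\Theta$, and let $M\to\infty$.*

*(a) If $\lambda$ is finite, then for each $\epsilon>0$, with probability tending to one, every $\vartheta\in\mathcal E$ satisfies $|M^{-1}\log\rho(\vartheta)-\lambda|\le\epsilon$. In particular, if $\lambda>0$, then $\Pr(\mathcal E=\emptyset)\to1$.*

*(b) If $\lambda<0$, there is an integer $d\ge1$, not depending on $M$, with the following property. Let $0<\beta<-\lambda$. With probability tending to one, $|\mathcal E|\le d$, and $\Phi$ has an orbit of period at most $d$ that lies within $e^{-\beta M(t-d-1)}$ of $\widehat\theta^{(t,M)}$ for all $t>d$.*

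*(c) If $\lambda<0$ and (C4) holds, then with probability tending to one $\mathcal E$ is a single point $\vartheta$, and $\|\widehat\theta^{(t,M)}-\vartheta\|\le e^{-\beta Mt}$ for all $t\ge1$. Moreover,*
$$\vartheta\to_d\pi,\qquad \sqrt M\Big(\frac1M\sum_{m=1}^M\vartheta_m-\int\theta\,d\pi\Big)\to_d N(0,\Omega),$$
*where $\Omega$ is the long-run covariance matrix of the stationary streaming chain.*

The proof is in Appendix A.4. Under (C1)–(C4) with $\lambda\ne0$, the FMGD estimator therefore exists with probability tending to one if and only if $\lambda<0$.

When it exists it is unique, however many local minimizers $\mathcal L$ has, and the first epoch already finds it up to an exponentially small error. When $\lambda>0$, every solution is repelling. Under the condition of Proposition 1, the algorithm then fails to converge from almost every initial value.

Part (a) is a nonlinear counterpart of the law of large numbers of Aoun and Sert (2021) for spectral radii of products of independent matrices. Here the factors are evaluated along a closed orbit that depends on all of them.

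### *3.2. Large Mini-Batches*

We next let $n\to\infty$ with $\alpha$ fixed, and place no restriction on $M$. Conditions (C3) and (C4) are replaced by the following.

**(C5)** All critical points of $\mathcal L$ in $\Theta$ have nonsingular Hessians, and $\alpha\|\nabla^2\mathcal L\|<2$ on $\Theta$. Condition (C2) holds with $r=1$ for some mini-batch size $n_0$.

Let $\theta_1^*,\dots,\theta_J^*$ be the critical points with positive definite Hessians. The *basin* of $\theta_j^*$ is the set of initial values from which the population iteration $f(\theta)=\theta-\alpha\nabla\mathcal L(\theta)$ converges to $\theta_j^*$.

**Theorem 3 (Reduction to One Epoch).** *Assume (C1) and (C5). There are constants $\varrho,c,C>0$ and $\kappa<1$ such that the balls $B_j=B(\theta_j^*,\varrho)$ are disjoint and the following holds for all large $n$ and all $M\ge1$. With probability at least $1-\exp(-cn^{1/3})$, there is a map $\sigma$ of $\{1,\dots,J\}$ into itself such that:*

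*(a) $\Phi$ maps $B_j$ into $B_{\sigma(j)}$ with Lipschitz constant $\kappa^M$;*

*(b) $\mathcal E$ consists of exactly one point in each $B_j$ with $\sigma(j)=j$, and this point is within $Cn^{-1/3}$ of $\theta_j^*$.*

*If $\widehat\theta^{(0)}$ is a given point in the basin of $\theta_j^*$, then for all large $n$ the event can also be taken to include:*

*(c) $\widehat\theta^{(t,M)}\in B_{\sigma^t(j)}$ for all large $t$.*

The proof is in Appendix A.5. The map $\sigma$ records where one epoch ends when it starts at a local minimizer, and it determines all later epochs. In particular, uniformly in $M$,
$$\Pr(\mathcal E\cap B_j\ne\emptyset)=P^M(\theta_j^*,B_j)+O\{\exp(-cn^{1/3})\}.$$

### *3.3. Selection of Local Minimizers*

It remains to identify the fixed points of $\sigma$. The large deviation cost of one update from $x$ to $y$ is
$$I(x,y)=\sup_{u\in\mathbb R^p}\big\{u^\top y-\Gamma(x,u)\big\},\qquad \Gamma(x,u)=\log\mathbb E\,e^{u^\top\{x-\alpha\nabla\ell(Z_1;x)\}} .$$
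Let $V(x,y)$ be the infimum of $\sum_kI(x_{k-1},x_k)$ over finite paths in $\Theta$ from $x$ to $y$. For $i\ne j$ put $v_{ij}=V(\theta_i^*,\theta_j^*)$, which may be infinite.

A *forest* with a nonempty root set $R\subset\{1,\dots,J\}$ assigns a parent $g(i)$ to each $i\notin R$, so that following parents always leads into $R$. Let $\mathcal W(R)$ be the minimum of $\sum_{i\notin R}v_{i,g(i)}$ over such forests. These costs are standard objects of Freidlin–Wentzell theory. We call $R$ *optimal at level* $\tau$ if it minimizes
$$\mathcal W(R)+\tau|R|.\tag{3.1}$$

**Theorem 4 (Selection).** *Assume (C1) and (C5). Let $n\to\infty$ and $n^{-1}\log N\to\tau\in[0,\infty)$.*

*(a) If $j$ belongs to every optimal set, then $\Pr(|\mathcal E\cap B_j|=1)\to1$.*

*(b) If $j$ belongs to no optimal set, then $\Pr(\mathcal E\cap B_j=\emptyset)\to1$.*

*(c) Suppose the optimal set $R$ is unique, and fix an initial value in any basin. With probability tending to one, $\mathcal E$ consists of one point in each $B_j$ with $j\in R$, and FMGD converges linearly to one of these points.*

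The proof is in Appendix A.6. For illustration, take two local minimizers with $v_{12}<v_{21}$. Then (3.1) compares $2\tau$ with $v_{12}+\tau$, so the critical mini-batch size is
$$n^*=\frac{\log N}{v_{12}} .$$
When $n/n^*$ tends to a positive limit below one, the estimator is unique and is reached from both basins. When the limit exceeds one, there are two estimators, and FMGD converges to the one in its starting basin.

In general, the size of an optimal set is nonincreasing in $\tau$. Selection depends on the costs $v_{ij}$, so the last minimizer to survive need not have the smallest loss.

Theorem 4 also shows what is lost by fixing the mini-batches. If all $v_{ij}$ are finite, the streaming chain eventually visits every $B_j$. FMGD stays with any selected minimizer, however many epochs are run.

Finally, each selected estimator is asymptotically normal.

**Corollary 1 (Asymptotic Normality).** *Assume (C1) and (C5). Let $n\to\infty$ with arbitrary $M=M_n$, and suppose $\Pr(\mathcal E\cap B_j\neq\emptyset)\to1$. Put $A=I_p-\alpha\nabla^2\mathcal L(\theta_j^*)$ and $\Sigma=\operatorname{cov}\{\nabla\ell(Z_1;\theta_j^*)\}$. Then the estimator $\vartheta\in B_j$ satisfies $\sqrt n\,\Xi_M^{-1/2}(\vartheta-\theta_j^*)\to_dN(0,I_p)$, where*
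$$\Xi_M=\alpha^2(I_p-A^M)^{-1}\Big(\sum_{k=0}^{M-1}A^k\Sigma A^k\Big)(I_p-A^M)^{-1}.$$

The proof is in Appendix A.7. Write $H=\nabla^2\mathcal L(\theta_j^*)$. If $\Sigma=\sigma_\varepsilon^2H$ and $M$ is fixed, then $M\Xi_M=\sigma_\varepsilon^2\{H^{-1}+\alpha^2(M^2-1)H/12\}+O(\alpha^3)$. This agrees with the expansion of Qi, Wang and Wang (2023).

## 4. AN EXACTLY SOLVABLE EXAMPLE

Both cases of Theorem 2 occur, even when the population loss is quadratic. Take $p=n=1$, $h>2$ and $0<\alpha<1$. Let $Z=(\xi,\phi)$ be uniform on $[-1,1]\times[0,2\pi]$, and let
$$\ell(Z;\theta)=\tfrac12(\theta-\xi)^2+h\cos(\theta+\phi).$$
Then $\mathcal L(\theta)$ equals $\theta^2/2$ plus a constant, and $F_1(\theta)=(1-\alpha)\theta+\alpha\xi+\alpha h\sin(\theta+\phi)$.

Condition (C1) holds with $\Theta=[-2-h,2+h]$, and (C2) holds with $b=1/(2\alpha)$. The streaming chain has the law of a stable autoregression whose innovations have a density, which gives (C3). For any $x$ and $y$, some $\phi$ satisfies $\sin(x+\phi)=\sin(y+\phi)$, and this update multiplies $x-y$ by $1-\alpha$. Repeating such updates and using continuity gives (C4).

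Along the chain, the derivatives are independent copies of $1-\alpha+\alpha h\cos\phi$. Hence
$$\lambda=\frac1{2\pi}\int_0^{2\pi}\log|1-\alpha+\alpha h\cos\phi|\,d\phi .$$
This equals $\log(\alpha h/2)$ when $\alpha h\ge1-\alpha$, and it is negative otherwise by Jensen's inequality.

As $N\to\infty$, there is therefore exactly one FMGD estimator if $\alpha<2/h$, and none if $\alpha>2/h$. Population gradient descent converges for every $\alpha<2$. So the population Hessian alone cannot predict the threshold when $n$ is fixed.

## 5. CONCLUDING REMARKS

We have described the limits of FMGD at a constant learning rate for nonconvex losses. For fixed $n$, a Lyapunov exponent decides existence. For $n$ of order $\log N$, a spanning forest problem decides which local minimizers are estimated. The proofs of Theorems 1 and 2 do not use the gradient form of $F_m$. They also apply to momentum methods whenever the corresponding conditions hold for the augmented state.

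Several questions remain open. First, when $\lambda>0$ we rule out limits that repeat every epoch, but not attracting orbits of longer period. We also do not decide existence when $\lambda=0$. Second, the constant in (2.1) is exponential in $p$, and we have kept $p$ fixed. Third, (C2) fails if $\Theta$ meets a lower-dimensional invariant subspace, such as those created by the symmetries of a neural network.

## APPENDIX

Throughout, $c$ and $C$ are positive constants that may change between occurrences.

### *A.1. Proof of Proposition 1*

**Lemma 1.** *Let the matrix $A$ have spectral radius greater than one. There are $\eta>0$, $\mu>1$ and $C$ with the following properties.*

*(i) If $\|A_i-A\|\le\eta$ for all $i$, then $A_k\cdots A_1$ has spectral radius at least $\mu^k$.*

*(ii) Let $G_1,\dots,G_k$ be $C^1$ maps with $\|DG_i-A\|\le\eta$ on a ball $O$ of radius at most one. The points of $O$ whose $k$ successive images stay in $O$ form a set of volume at most $C\mu^{-k}$.*

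*Proof.* Split $\mathbb R^p=E^+\oplus E^-$ into the invariant subspaces for eigenvalues of modulus $>1$ and $\le1$. Choose norms and numbers $1<\mu_0<\mu_1$ with $|Av|\ge\mu_1|v|$ on $E^+$ and $|Av|\le\mu_0|v|$ on $E^-$. Take $\mu\in(\mu_0,\mu_1)$.

For small $\eta$, every matrix within $\eta$ of $A$ preserves the cone $\{|v^-|\le|v^+|\}$ and multiplies $|v^+|$ by at least $\mu$ on it. So for a fixed unit vector $e\in E^+$ we have $\|A_k\cdots A_1e\|\ge c\mu^k$. Repeating the product and using Gelfand's formula gives (i).

For (ii), the difference of two trajectories in $O$ evolves by such matrices. Hence the set meets each line parallel to $e$ in a set of diameter at most $C\mu^{-k}$. Fubini's theorem completes the proof. ∎

By conditioning on earlier mini-batches, $\det D\Phi(x)\ne0$ almost surely for each $x$. By Fubini's theorem, almost surely this holds for almost every $x$. The inverse function theorem then shows that preimages of null sets under $\Phi$ are null.

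Each repelling solution has an open ball on which Lemma 1(ii) applies with $G_i=\Phi$. The points that never leave this ball form a null set. Countably many of these balls cover all repelling solutions, and an orbit converging to such a solution eventually stays in one of them. Its initial value therefore lies in a countable union of null sets. ∎

### *A.2. Proof of Proposition 2*

By analyticity and compactness, there are $k$ and $c$ with the following property. For every unit vector $u$, every $\theta\in\Theta$ and every $z$ in the support, some $z$-derivative of $u^\top\nabla\ell$ of order between $1$ and $k$ has modulus at least $c$ on a ball of fixed radius about $z$.

We use van der Corput's lemma (Stein, 1993, Chapter VIII, Proposition 5). If $\psi$ is smooth and supported in a unit ball, and a derivative of $\varphi$ of order $j\ge1$ has modulus at least one on its support, then $|\int e^{it\varphi}\psi|\le Ct^{-1/j}$. Here $C$ depends only on $\psi$, $j$ and a bound on the $C^{j+1}$ norm of $\varphi$.

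A partition of unity gives $|\mathbb E\,e^{iw^\top\nabla\ell(Z_1;\theta)}|\le C(1+\|w\|)^{-1/k}$, uniformly in $\theta$. For $n>pk$, Fourier inversion gives $P(x,\cdot)$ a bounded density that is jointly continuous. This proves (C2) and shows that $x\mapsto P(x,\cdot)$ is uniformly continuous in total variation.

With some probability $a>0$, a whole mini-batch lies so close to $z_0$ that its map contracts $\Theta$ by a fixed factor. This gives (C4). For large $l$, a run of $l$ such mini-batches brings any two points so close that their next-step laws differ by at most $1/2$. Hence $\|P^{l+1}(x,\cdot)-P^{l+1}(y,\cdot)\|_{\rm TV}\le1-a^l/2$ for all $x,y$. Dobrushin's contraction argument gives (C3). ∎

### *A.3. Proof of Theorem 1*

Rotate the list of mini-batches by $m$ places. The map $\vartheta\mapsto\vartheta_m$ is a bijection from $\mathcal E$ onto the set of estimators for the rotated list, because $AB$ and $BA$ have the same eigenvalues. Rotation preserves the law of the data, so we may take $m=0$.

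Both sides of (2.1) are measures in $\mathcal A$, and the right side is finite and outer regular. So we may also take $\mathcal A$ to be open.

Fix the data, and let $\omega_p$ be the volume of the unit ball. Define
$$S_\epsilon=\{x\in\Theta:(x,\mathcal D_0)\in\mathcal A,\ \|\Phi(x)-x\|<\epsilon\}.$$
Let $\vartheta$ be a point counted on the left of (2.1), and put $Q=D\Phi(\vartheta)-I_p$. Then $\vartheta$ is interior to $\Theta$, and $|\det Q|\le2^p$ because $\rho(\vartheta)\le1$.

If $\|Qu\|<1$, then $\vartheta+\epsilon u\in S_\epsilon$ for all small $\epsilon$. Fatou's lemma gives, for each $K<\infty$,
$$\liminf_{\epsilon\to0}\epsilon^{-p}\operatorname{vol}\{S_\epsilon\cap B(\vartheta,K\epsilon)\}\ \ge\ \operatorname{vol}\{u:\|u\|\le K,\ \|Qu\|<1\}.$$
As $K\to\infty$, the right side increases to $\omega_p/|\det Q|\ge2^{-p}\omega_p$. This limit is infinite if $Q$ is singular.

For any finite collection of such points, the balls $B(\vartheta,K\epsilon)$ are eventually disjoint. Hence, along any sequence $\epsilon\to0$,
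$$\#\{\vartheta\in\mathcal E:(\vartheta,\mathcal D_0)\in\mathcal A\}\le2^p\liminf\frac{\operatorname{vol}(S_\epsilon)}{\omega_p\epsilon^p}.$$
Given $\mathcal D_0$, the vector $\Phi(x)$ has density at most $b$ by (C2). So $\Pr(x\in S_\epsilon)\le b\,\omega_p\epsilon^p\Pr\{(x,\mathcal D_0)\in\mathcal A\}$. Taking expectations and applying Fatou's lemma and Tonelli's theorem gives (2.1). ∎

### *A.4. Proof of Theorem 2*

Write $\omega=(F_1,F_2,\dots)$ and $\omega^+=(F_2,F_3,\dots)$. By (C3), $\pi$ is the only stationary law. Therefore the map $(x,\omega)\mapsto(F_1(x),\omega^+)$ preserves $\pi\otimes\Pr$ and is ergodic (Kifer, 1986, Chapter I).

**Proof of (a).** Apply Kingman's theorem to exterior powers. For the stationary chain, the singular values of $DF_{0:k}$ have constant exponential growth rates $\lambda=\lambda_1\ge\dots\ge\lambda_p$. Let $q$ be the multiplicity of $\lambda$, and choose $0<\gamma<\lambda-\lambda_{q+1}$, with $\lambda_{p+1}=-\infty$. Take $0<\epsilon<\gamma/11$ and put $k=M/4$.

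Split the epoch into four consecutive arcs whose lengths differ by at most one, and index them modulo 4. For $\vartheta\in\mathcal E$, let $Y_i$ be the Jacobian over arc $i$ along the orbit of $\vartheta$. Put $A_i=e^{-q\lambda k}\wedge^qY_i$. We claim that, with probability tending to one, for all $\vartheta\in\mathcal E$ and all $i$,
$$\|Y_i\|\le e^{(\lambda+\epsilon/q)k},\qquad s_2(A_i)\le e^{-\gamma k},\qquad \|A_{i+1}A_i\|\ge e^{-\epsilon k}.\tag{A.1}$$
Here $s_2$ is the second singular value, taken to be zero if $q=p$.

For the stationary chain, (A.1) holds with probability tending to one. By (C3), the same is true uniformly over starting points if the chain starts one arc earlier. The three arcs $i-1,i,i+1$ use at most $M-r$ mini-batches for large $M$. Theorem 1 therefore proves the claim.

We now pass from norms to eigenvalues by a rank-one approximation, as in the avalanche principle of Goldstein and Schlag (2001). Write $A_i=a_iu_iv_i^\top+R_i$, where $u_i,v_i$ are unit vectors, $a_i=\|A_i\|\le e^{\epsilon k}$ and $\|R_i\|\le e^{-\gamma k}$. For large $M$, (A.1) gives
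$$a_ia_{i+1}|v_{i+1}^\top u_i|\ge e^{-\epsilon k}-2e^{(\epsilon-\gamma)k}\ge e^{-\epsilon k}/2 .$$
Multiplying the four inequalities and dividing by $\prod_ia_i$ yields $\prod_ia_i|v_{i+1}^\top u_i|\ge e^{-8\epsilon k}/16$.

This product differs from $|\operatorname{tr}(A_4A_3A_2A_1)|$ by at most $Ce^{(3\epsilon-\gamma)k}$, which is of smaller order. Consequently,
$$\binom pq\rho(\vartheta)^q\ \ge\ |\operatorname{tr}\wedge^qD\Phi(\vartheta)|\ \ge\ e^{(q\lambda-2\epsilon)M}/32 .$$
Also $\rho(\vartheta)\le\prod_i\|Y_i\|\le e^{(\lambda+\epsilon)M}$. Since $\epsilon$ is arbitrary, the first statement follows. For $\lambda>0$ the lower bound contradicts $\rho(\vartheta)\le1$, so $\mathcal E$ is empty. ∎

Parts (b) and (c) use two lemmas on fresh data. They are versions of known results, the second due to Le Jan (1987). We prove them under our conditions.

**Lemma 2.** *Let $0<\beta<-\lambda$ and $\epsilon>0$. There are $\delta\in(0,1]$ and $K<\infty$ such that, for each $x\in\Theta$, with probability at least $1-\epsilon$, the map $F_{0:k}$ is $Ke^{-\beta k}$-Lipschitz on $B(x,\delta)$ for all $k$.*

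*Proof.* Take $\gamma\in(\beta,-\lambda)$. Discarding the first $\lceil\sqrt k\rceil$ steps and using (C3), we obtain
$$\eta_k:=\sup_x\Pr\{\|DF_{0:k}(x)\|>e^{-\gamma k}/2\}\to0 .$$
Fix $k_0$ with $-(1-\eta_{k_0})\gamma+\eta_{k_0}\log\Lambda<-\beta$. By (C1), there is a deterministic $\delta_0\le1$ such that $DF_{0:k_0}$ changes by at most $e^{-\gamma k_0}/2$ over distance $\delta_0$.

Divide the trajectory from $x$ into blocks of length $k_0$. Put $X_i=-\gamma k_0$ if the Jacobian of block $i$ has norm at most $e^{-\gamma k_0}/2$, and $X_i=k_0\log\Lambda$ otherwise. Then block $i$ is $e^{X_i}$-Lipschitz within distance $\delta_0$ of its starting point.

The partial sums of $X_i+\beta k_0$ are stochastically dominated by a random walk with negative drift, whose law does not depend on $x$. So for some $K_0\ge1$ they all stay below $\log K_0$ with probability at least $1-\epsilon$.

Take $\delta=\delta_0/K_0$. On this event, induction shows that the first $j$ blocks are $K_0e^{-\beta k_0j}$-Lipschitz on $B(x,\delta)$, so that the image stays within $\delta_0$ of the trajectory. Intermediate times cost a constant factor. ∎

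Write $x\sim y$ if $\|F_{0:k}(x)-F_{0:k}(y)\|\to0$. For each $\omega$ this is an equivalence relation.

**Lemma 3.** *If $\lambda<0$, there is an integer $d$ such that almost surely there are $d$ classes of $\pi$-mass $1/d$. Under (C4), $\Pr(x\sim y)=1$ for all $x,y$.*

*Proof.* Let $w(\omega)$ be the largest mass of a class. By Lemma 2, the class of a given point in the support of $\pi$ almost surely contains a ball about that point. So $w>0$.

Fix $\omega^+$ and a class $\mathcal C$ of largest mass for it. Then $F_1^{-1}(\mathcal C)$ is empty or a class for $\omega$, and its expected mass is $\pi(\mathcal C)$ by stationarity. Thus $\mathbb E\{w(\omega)\mid\omega^+\}\ge w(\omega^+)$.

The variables $w(\omega)$ and $w(\omega^+)$ have equal means, so equality holds. They also have equal second moments, so $w(\omega)=w(\omega^+)$ almost surely. Hence $w$ is constant.

It follows that $F_1^{-1}(\mathcal C)$ almost surely has mass $w$. So the set of $(x,\omega)$ for which the class of $x$ has mass $w$ contains its own preimage under the ergodic map above. It has positive measure and therefore full measure. This proves the first statement with $d=1/w$.

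Now assume (C4), and take $\delta$ from Lemma 2 with $\epsilon=1/2$. The probability that the trajectories from $x$ and $y$ ever come strictly within distance $\delta$ is positive and lower semicontinuous on $\Theta^2$. Hence $\inf_{x,y}\Pr(x\sim y)>0$. By the Markov property and Lévy's zero–one law, $\Pr(x\sim y)=1$. ∎

**Proof of (b).** Fix $\epsilon>0$ and $\beta'\in(\beta,-\lambda)$. Choose $J_0$ with $J_0(1-1/d)^{J_0}<\epsilon$. Draw $\xi_1,\dots,\xi_{J_0}$ independently from $\pi$, independently of the data. Take $\delta$ and $K$ from Lemma 2 with rate $\beta'$ and error $\epsilon/J_0$. For an integer $l$, put
$$U_j(s)=\{x\in\Theta:\|F_{0:l}(x)-F_{0:l}(\xi_j)\|<s\},\qquad U=\bigcup_jU_j(\delta/2).$$
A further independent draw from $\pi$ is equivalent to some $\xi_j$ with probability $1-(1-1/d)^{J_0}$. So we can fix $l$ with $\mathbb E\,\pi(U^c)<\epsilon/J_0$.

Put $s=\delta/(2\Lambda^l)$, let $M\to\infty$, and consider four events.

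1. For all $j$ and $k\ge l$, the map $F_{l:k}$ is $Ke^{-\beta'(k-l)}$-Lipschitz on $B(F_{0:l}(\xi_j),\delta)$. By Lemma 2 this fails with probability at most $\epsilon$.

2. The points $\Phi(\widehat\theta^{(0)})$ and $\Phi(\xi_j)$ all lie in $U$. The set $U$ depends only on the $\xi_j$ and the first $l$ mini-batches. By (C3), this fails with probability at most $2\epsilon+o(1)$.

3. We have $\|\Phi(\xi_j)-\Phi(\xi_{j'})\|\le s/2$ whenever $\xi_j\sim\xi_{j'}$. By the definition of $\sim$, this fails with probability $o(1)$.

4. We have $\mathcal E\subset U$. Apply Theorem 1 with $m=\lfloor M/2\rfloor$, conditionally on the $\xi_j$. For large $M$, the event $F_{m:M}(x)\notin U$ is determined by $\mathcal D_m$. By (C3) its probability is at most $\mathbb E\,\pi(U^c)+o(1)$, uniformly in $x$. So event 4 fails with probability at most $2^pb\operatorname{vol}(\Theta)\epsilon+o(1)$.

Suppose all four events hold and $M$ is large. Choose one representative $\zeta_i$ from each class that occurs among the $\xi_j$. There are at most $d$ of them. Put
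$$O_i=\bigcup_{j:\,\xi_j\sim\zeta_i}U_j(\delta),\qquad D_i=B(\Phi(\zeta_i),s).$$
By event 1, $O_i$ lies in the class of $\zeta_i$, so the sets $O_i$ are disjoint. By events 1 and 3, $\Phi(O_i)\subset D_i$. By event 2 and the choice of $s$, each $D_i$ lies in one $U_j(\delta)$, and hence in one set $O_{\sigma(i)}$.

Thus $\Phi$ maps $D_i$ into $D_{\sigma(i)}$ with Lipschitz constant $K\Lambda^le^{-\beta'(M-l)}\le e^{-\beta M}$. By the contraction mapping theorem, each cycle of $\sigma$ carries a periodic orbit of $\Phi$.

The point $\Phi^2(\widehat\theta^{(0)})$ lies in some $D_i$, and $\sigma^{d-1}(i)$ lies on a cycle of $\sigma$. Since $2s\le1$, the convergence bound follows. Finally, every estimator lies in some $O_i$, hence in $D_i$, and each $D_i$ contains at most one fixed point. So $|\mathcal E|\le d$. Since $\epsilon$ is arbitrary, (b) follows. ∎

**Proof of (c).** By Lemma 3, the preceding construction works with $J_0=1$ and $\xi_1=\widehat\theta^{(0)}$. Then $\Phi$ contracts $D_1$ into itself, and its fixed point $\vartheta$ is the only estimator.

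Let $\theta_k$ be the streaming chain started at $\widehat\theta^{(0)}$. Event 1 gives $\|\vartheta_k-\theta_k\|\le Ke^{-\beta'(k-l)}$ for $l\le k\le M$. Taking $k=M$ and using the contraction on $D_1$ gives the convergence bound.

The same estimate gives $\vartheta-\theta_M=o_p(1)$ and $\sum_{k\le M}\|\vartheta_k-\theta_k\|=O_p(1)$. The first limit now follows from (C3). The second follows from the central limit theorem for bounded functions of a uniformly ergodic chain (Meyn and Tweedie, 2009, Theorem 17.0.1). ∎

### *A.5. Proof of Theorem 3*

**Preliminaries.** By (C1), $f$ maps $\Theta$ into its interior. So the critical points are interior, and by (C5) there are finitely many. We call those that are not local minimizers *saddles*. At a saddle, $Df$ has spectral radius greater than one.

Choose $\kappa<1$ and a small $\varrho$ so that the following hold.

- On each $B(\theta_j^*,2\varrho)$ we have $\|Df\|<\kappa^2$.
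- On the $\varrho$-ball about each saddle, $Df$ stays within $\eta/2$ of its value at the saddle, with $\eta$ from Lemma 1.
- Distinct critical points are more than $(\Lambda+3)\varrho$ apart.

Taylor's theorem and $\alpha\|\nabla^2\mathcal L\|<2$ give $\mathcal L(f(x))\le\mathcal L(x)-c\|\nabla\mathcal L(x)\|^2$ and $\|\nabla\mathcal L(f(x))\|\le3\|\nabla\mathcal L(x)\|$. A further expansion about $f(x)$ gives
$$\mathcal L(y)\le\mathcal L(x)-c\|\nabla\mathcal L(x)\|^2+C\|y-f(x)\|^2,\qquad x,y\in\Theta.\tag{A.2}$$
By conditioning on all but $n_0$ observations of a mini-batch, (C2) holds for $n\ge n_0$ with $r=1$ and bound $b_n=b(n/n_0)^p$.

Put $T=2\lceil n^{1/3}\rceil$. Call mini-batch $m$ *regular* if $\|F_m-f\|+\|DF_m-Df\|\le n^{-1/3}$ on $\Theta$. Hoeffding's inequality on a $1/n$-net shows that a mini-batch is irregular with probability at most $e^{-cT}$.

For large $n$, a regular map cannot move a point between the $\varrho$-balls of two different critical points. It is $\kappa^2$-Lipschitz on $B(\theta_j^*,2\varrho)$, so
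$$\|F_m(x)-\theta_j^*\|\le\kappa^2\|x-\theta_j^*\|+n^{-1/3},\qquad x\in B_j.\tag{A.3}$$
In particular, it maps $B_j$ into itself.

**Lemma 4.** *For every starting point and every $k\ge T$, we have $\Pr\{\min_j\|\theta_k-\theta_j^*\|>Cn^{-1/3}\}\le e^{-cT}$. If the starting point is a local minimizer, this holds for all $k\ge0$.*

*Proof.* By the Markov property, it suffices to treat $k=T$ in the first statement. Suppose the first $T$ mini-batches are regular. Summing (A.2) gives $\sum_{k<T}\|\nabla\mathcal L(\theta_k)\|^2\le C$.

So only a bounded number of these iterates lie outside the $\varrho$-balls about the critical points. Hence at least $cT$ consecutive iterates among $\theta_1,\dots,\theta_{T/2}$ lie in one ball.

For $k\ge1$, the point $\theta_k$ has density at most $b_n$ and is independent of later mini-batches. By Lemma 1(ii), the probability of such a run of regular steps at a saddle is at most $CTb_n\mu^{-cT}\le e^{-c'T}$.

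Otherwise the chain enters some $B_j$ by time $T/2$, and (A.3) finishes the proof. The second statement for $k<T$ also follows from (A.3). ∎

**Lemma 5.** *With probability at least $1-e^{-cT}$, the map $F_{0:k}$ is $\kappa^k$-Lipschitz on each $B_j$ for all $k\ge0$.*

*Proof.* Start the chain at $\theta_j^*$. Call step $k$ *bad* if its mini-batch is irregular or $\theta_{k-1}\notin\bigcup_iB_i$. Choose $\epsilon_0>0$ with $\kappa^{2(1-\epsilon_0)}\Lambda^{\epsilon_0}\le\kappa$.

Along each residue class modulo $T+1$, Lemma 4 shows that the indicators of bad steps are dominated by independent Bernoulli variables with mean $2e^{-cT}$. The running averages of such variables form a reverse martingale. They ever exceed $\epsilon_0$ with probability at most $2e^{-cT}/\epsilon_0$. So, except with probability $CTe^{-cT}$, at most $\epsilon_0k$ of the first $k$ steps are bad, for every $k$.

On this event we use induction on $k$. If the claim holds before time $k$, then $F_{0:i}(B_j)\subset B(\theta_i,\varrho)$ for $i<k$. Each good step up to time $k$ then contributes a factor $\kappa^2$, and each bad step contributes at most $\Lambda$. The product is at most $\kappa^k$. ∎

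**Proof of (a).** By Lemma 4, $\Phi(\theta_j^*)$ is within $Cn^{-1/3}$ of a local minimizer, which we denote by $\theta^*_{\sigma(j)}$. Since $\kappa^M\varrho+Cn^{-1/3}\le\varrho$, Lemma 5 gives (a).

**Proof of (b).** We first show that $\mathcal E\subset\bigcup_jB_j$. If $M>T$, apply Theorem 1 with $m=1$ together with Lemma 4. The expected number of estimators outside $\bigcup_jB_j$ is at most $Cb_ne^{-cT}$.

If $M\le T$, we may assume that all mini-batches are regular. Summing (A.2) around the orbit of a solution gives $\sum_m\|\nabla\mathcal L(\vartheta_m)\|^2\le CTn^{-2/3}\to0$. So the whole orbit lies in the $\varrho$-ball about one critical point. If that point is a saddle, Lemma 1(i) gives $\rho(\vartheta)>1$.

By (a), $B_j$ contains a solution exactly when $\sigma(j)=j$. That solution is unique and has $\rho(\vartheta)<1$. It satisfies $\|\vartheta-\theta_j^*\|\le\kappa\|\vartheta-\theta_j^*\|+Cn^{-1/3}$, which gives the distance bound.

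**Proof of (c).** Choose $k_0$ with $\|f^{k_0}(\widehat\theta^{(0)})-\theta_j^*\|<\varrho/2$. For large $n$, any $k_0$ regular updates take $\widehat\theta^{(0)}$ into $B_j$. If $M\le T$, all mini-batches are regular, so $\sigma(j)=j$ and the iterates stay in $B_j$.

If $M>T$, apply Lemma 5 to the sequence beginning with $F_{k_0+1}$. Both $F_{0:k_0}(\widehat\theta^{(0)})$ and $F_{0:k_0}(\theta_j^*)$ lie in $B_j$. So $\|\Phi(\widehat\theta^{(0)})-\Phi(\theta_j^*)\|\le2\varrho\kappa^{M-k_0}$, and $\Phi(\widehat\theta^{(0)})\in B_{\sigma(j)}$. Now apply (a). ∎

### *A.6. Proof of Theorem 4*

Steps 1–3 adapt the method of Freidlin and Wentzell to a discounted occupation measure. Step 4 converts this time average into a statement about FMGD. Note that $n^{-1}\log M\to\tau$.

**Step 1: one update.** We first show that $I:\Theta^2\to[0,\infty]$ is continuous. It is lower semicontinuous as a supremum of continuous functions.

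Put $G(x)=x-\alpha\nabla\ell(Z_1;x)$. By (C5), $G(x)$ gives zero probability to every hyperplane. Suppose $I(x,y)<\infty$. Then $\Pr[e^\top\{G(x)-y\}>0]>0$ for every unit vector $e$, since otherwise $te^\top y-\Gamma(x,te)\to\infty$ as $t\to\infty$.

So the concave function $u^\top y-\Gamma(x,u)$ tends to $-\infty$ along every ray, and it is below $-1$ on a large sphere. It remains negative on that sphere for nearby $(x,y)$, and it vanishes at $u=0$. Locally, the supremum may therefore be taken over one fixed ball. This proves continuity.

If $x_n\to x$, then $n^{-1}\log\mathbb E\,e^{nu^\top F_1(x_n)}\to\Gamma(x,u)$, which is finite and smooth in $u$. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $F_1(x_n)$ satisfies a large deviation principle with rate $I(x,\cdot)$.

Put $a=J\tau+1$ and $I_a=\min(I,a)$. Passing to subsequences gives, for compact $\mathcal C,\mathcal C'\subset\Theta$, $y\in\Theta$ and $\delta>0$,
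$$\sup_{x\in\mathcal C}P(x,\mathcal C')\le e^{-n\min_{\mathcal C\times\mathcal C'}I_a+o(n)},\qquad \inf_{x\in\mathcal C}P(x,B(y,\delta))\ge e^{-n\max_{\mathcal C}I(\cdot,y)+o(n)}.\tag{A.4}$$

**Step 2: transitions between minimizers.** Fix a small $\epsilon>0$. Choose $\delta<\varrho$ so that $I_a$ changes by at most $\epsilon$ when each argument moves by at most $\delta$. Put $U_j=B(\theta_j^*,\delta)$ and $U=\bigcup_jU_j$. Below, constants multiplying $\epsilon$ depend only on the number of critical points.

For distinct critical points $u$ and $u'$, a *passage* is a segment of the chain from $B(u,\delta)$ to $B(u',\delta)$ that visits no $\delta$-ball about a critical point in between.

By (A.2), any sufficiently long stretch outside these balls contains an update whose deviation from $f$ exceeds a fixed constant. Each such deviation has conditional probability at most $e^{-cn}$. So for some fixed $k_1$, a passage longer than $k_1$ has probability at most $e^{-an}$.

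For shorter passages, cover $\Theta$ by finitely many closed cells, so small that $I_a$ varies by at most $\epsilon/k_1$ on each product of two cells. Apply the first bound in (A.4) along each sequence of cells. Moving the endpoints of a passage to $u$ and $u'$ changes its $I_a$-cost by at most $2\epsilon$. Thus, from any point of $B(u,\delta)$, a passage to $u'$ has probability at most $\exp[-n\{\min(V(u,u'),a)-4\epsilon\}]$ for large $n$.

Erasing loops shows that a trajectory from $U_i$ to $U_j$ contains successive passages along a simple path of critical points. Take a union bound over that path and the starting times of its passages. The Markov property and the triangle inequality for $V$ give, for $j\ne i$,
$$\sup_{x\in U_i}\Pr{}_x(\theta_k\in U_j\text{ for some }k\le n^2)\le e^{-n\{\min(v_{ij},a)-C\epsilon\}}.\tag{A.5}$$

If $v_{ij}<\infty$, choose a path from $\theta_i^*$ to $\theta_j^*$ of cost at most $v_{ij}+\epsilon$. Precede it by a step from $x\in U_i$ to $\theta_i^*$, which costs at most $\epsilon$ because $I(\theta_i^*,\theta_i^*)=0$. Let $l\ge1$ exceed the lengths of all these paths. Extend each to length $2l$ by staying at $\theta_j^*$, at no cost. The second bound in (A.4), applied to small balls along the path, gives
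$$\inf_{x\in U_i}\Pr{}_x(\theta_k\in U_j\text{ for all }l\le k\le2l)\ge e^{-n(v_{ij}+4\epsilon)}.\tag{A.6}$$

Let $\nu$ be the time of the $l$-th return to $U$. Lemma 4 shows that the wait for a return exceeds $kT$ with probability at most $e^{-ckT}$. Hence $\mathbb E_x\nu\le2lT$ and $\Pr_x(\nu>n^2)\le e^{-an}$. On the event in (A.6), we have $l\le\nu\le2l$.

Put $z=M/(M+1)$ and $S(x,\cdot)=\mathbb E_x(z^\nu;\,\theta_\nu\in\cdot)$. For $x\in U_i$ and $j\ne i$, we obtain from (A.5) and (A.6)
$$e^{-n(v_{ij}+C\epsilon)}\le S(x,U_j)\le e^{-n\{\min(v_{ij},a)-C\epsilon\}},\qquad \frac1{M+1}\le1-S(x,U)\le\frac{2lT}{M+1}.\tag{A.7}$$

**Step 3: the forest formula.** For $x\in\Theta$, define the probability measure
$$\mu_x=(M+1)^{-1}\sum_{k\ge0}z^kP^k(x,\cdot),$$
and put $y_j=(M+1)\mu_x(U_j)$. Let $y_j^0$ be the contribution to $y_j$ of the first $l$ visits to $U$, so that $\sum_jy_j^0\le l$.

Let $q_{ij}$ be the average of $S(\cdot,U_j)$ over $U_i$ with respect to $\mu_x$. If $\mu_x(U_i)=0$, use the value at $\theta_i^*$. Put $e_i=1-\sum_jq_{ij}$. These numbers satisfy the bounds in (A.7). The strong Markov property gives $y_j=y_j^0+\sum_iy_iq_{ij}$.

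Consider the finite chain with transition probabilities $q_{ij}$ that is killed at $i$ with probability $e_i$. Let $h_{ij}$ be the probability that it is killed at $j$ when started at $i$. Solving the linear system gives $y_je_j=\sum_iy_i^0h_{ij}$. Since $e_j\ge1/(M+1)$,
$$\mu_x(U_j)\le\sum_iy_i^0h_{ij}.\tag{A.8}$$

Give a forest with root set $R$ the weight $\prod_{i\in R}e_i\prod_{i\notin R}q_{i,g(i)}$. The matrix-forest formula (Freidlin and Wentzell, 2012, Chapter 6, Lemma 3.3) states that $h_{ij}$ is the fraction of the total weight carried by forests in which $i$ leads to the root $j$.

Let $w=\sum_{i\notin R}v_{i,g(i)}+\tau|R|$. By (A.7), the weight lies between $e^{-n(w+C\epsilon)}$ and $e^{-n\{\min(w,a)-C\epsilon\}}$. The minimum of (3.1) is at most $J\tau<a$. So, for small $\epsilon$, forests with a nonoptimal root set carry a fraction at most $e^{-cn}$ of the total weight.

If $j$ belongs to no optimal set, then $h_{ij}\le e^{-cn}$ for all $i$. By (A.8),
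$$\sup_x\mu_x(U_j)\le le^{-cn}.\tag{A.9}$$

If $j$ belongs to every optimal set, then $h_{ji}\le e^{-cn}$ for $i\ne j$. Take $x=\theta_j^*$. By (A.3), $y_i^0\to0$ for $i\ne j$, so (A.8) gives $\mu_x(U_i)\to0$ for $i\ne j$. Lemma 4 gives $\mu_x(U)\to1$. Therefore
$$\mu_{\theta_j^*}(U_j)\to1.\tag{A.10}$$

**Step 4: conclusion.** For (a), draw $\zeta$ from $\mu=\mu_{\theta_j^*}$, independently of the data. The definition of $\mu$ gives $\mu P^M\le z^{-M}\mu\le3\mu$. By (A.10), both $\zeta$ and $\Phi(\zeta)$ lie in $B_j$ with probability tending to one. Theorem 3(a) then forces $\sigma(j)=j$, and Theorem 3(b) gives the claim.

For (b), we must have $\tau>0$, because the full set is optimal at $\tau=0$. So $M>1$ eventually. For each $0\le k<M$, Theorem 1 with $m=M-k$ gives
$$\mathbb E|\mathcal E\cap U_j|\le2^pb_n\int_\Theta P^k(x,U_j)\,dx .$$
We also have $M^{-1}\sum_{k<M}P^k(x,\cdot)\le6\mu_x$. Averaging over $k$ and using (A.9) gives $\mathbb E|\mathcal E\cap U_j|\le Cn^pe^{-cn}\to0$. By Theorem 3(b), with probability tending to one there is no estimator in $B_j\setminus U_j$ either.

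For (c), fix $i$. By (A.9) and Lemma 4, $\mu_{\theta_i^*}(\bigcup_{j\in R}U_j)\to1$. The times $k<M/2$ carry a fraction of $\mu_{\theta_i^*}$ that is bounded away from zero. So there are deterministic times $k_n<M/2$ with $P^{k_n}(\theta_i^*,\bigcup_{j\in R}U_j)\to1$.

Apply (a) and Theorem 3 to the remaining $M-k_n$ mini-batches, for which $\tau$ is unchanged. With probability tending to one, $F_{k_n:M}(B_j)\subset B_j$ for every $j\in R$. Thus $\sigma(i)\in R$. Since $\sigma$ fixes each element of $R$, Theorem 3 gives (c). ∎

### *A.7. Proof of Corollary 1*

Put $k=\min(M,T)$. Apply Theorem 3(b) to the rotated list of mini-batches. With probability tending to one, $\vartheta_{M-k}$ is within $Cn^{-1/3}$ of a local minimizer and the last $k$ mini-batches are regular. By (A.3), that minimizer is $\theta_j^*$, and $\Delta_m=\vartheta_m-\theta_j^*$ is $O(n^{-1/3})$ for $M-k\le m\le M$.

For the last $k$ updates, Taylor's theorem gives
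$$\Delta_m=A\Delta_{m-1}-\alpha\nabla\mathcal L_n^{(m)}(\theta_j^*)+O(n^{-2/3}).$$
Iterate this relation. Use $\Delta_0=\Delta_M$ if $M\le T$, and $\|A\|^T=o(n^{-1})$ otherwise. In both cases,
$$\vartheta-\theta_j^*=-\alpha(I_p-A^M)^{-1}\sum_{i=0}^{M-1}A^i\nabla\mathcal L_n^{(M-i)}(\theta_j^*)+O_p(n^{-2/3}).$$

The leading term has covariance $\Xi_M/n$. It is a sum over observations of independent centered vectors, each of size $O(1/n)$. By (C5), $\Sigma$ is positive definite, so the eigenvalues of $\Xi_M$ are bounded away from zero. Lindeberg's theorem completes the proof. ∎
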